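# Worst-Case Gaps to Capacity for Probabilistic Amplitude Shaping with Optimal Set Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic Amplitude Shaping (PAS) splits each channel input into an amplitude and a parity symbol, and its coding theorems make the two independent. This work determines the worst-case cost of that restriction for finite-alphabet memoryless channels without cost constraints, when the set partition is optimized. The mutual information of the best product input is always within one bit of capacity, and this constant cannot be lowered. If an input symbol has $m$ bits and the smaller factor has $p$ bits, the worst-case gap is $\log_2(2-2^{-p^2/(4m)})+o(1)$ as $m\to\infty$. We also study the rate actually transmitted, which is the amplitude entropy, for $2^m$ inputs and an optimized number of parity bits. With non-uniform parity it is within two bits of capacity. With uniform parity, as produced by the random affine ensemble, its worst-case gap is $\frac12\log_2 m+O(1)$.

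## I. Introduction

Probabilistic Amplitude Shaping (PAS) [1] places a distribution matcher in front of a systematic encoder. The matcher produces amplitudes $A$, the encoder adds parity symbols $S$, and the pair selects the channel input $X$. Amjad [2] analyzed this architecture for a general Discrete Memoryless Channel (DMC). He allowed any set partition $\mathcal X=\mathcal A\times\mathcal S$, derived error exponents, and arrived at the rate expression

$$R^*=\max_{P_A,P_S} I(X;Y),\qquad P_X=P_AP_S .$$

He observed that the product form costs nothing on many practical channels. It was left open how far $R^*$ can be from the capacity $C$ in general, and hence how much any other scheme could gain over it.

This work answers that question, treating the partition as a design choice. There are three results.

1. On every DMC, and for any prescribed sizes with $|\mathcal A||\mathcal S|=|\mathcal X|$, some partition gives $R^*>C-1$. With uniform parity, some partition gives $2^{I(X;Y)}\ge 2^C-(|\mathcal S|-1)$. Both constants are best possible. The inequalities extend to Gallager's function.
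2. The worst-case value of $C-R^*$ is $\log(2-2^{-p^2/(4m)})+o(1)$ as $m=\log|\mathcal X|\to\infty$, where $p=\log\min(|\mathcal A|,|\mathcal S|)$. Product inputs are thus asymptotically lossless on all channels if and only if $p=o(\sqrt m)$.
3. The encoder of [2] transmits at rate $H(A)$, which can be smaller than $I(X;Y)$. Suppose there are $2^m$ inputs and the number of parity bits is optimized too. Then $H(A)$ can be brought within two bits of capacity if the parity may be non-uniform. If the parity must be uniform, as it is for the linear codes of [2], the worst-case gap is $\frac12\log m+O(1)$.

The closest later work is by Gültekin, Alvarado and Willems [3]. They characterize achievable rates with uniform signs, relate them to capacity when the optimal input is symmetric, and leave asymmetric channels for future research. Merhav and Böcherer [4] reach capacity on every DMC with constant composition subcodes of linear codes, but their encoder is not a matcher followed by a systematic code. For amplitude shift keying, a product constraint on the label bits was found numerically to cost little [5]. Pairing symbols of equal probability has been used to apply PAS to intensity modulation [6].

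Two further lines of work are related in spirit. Relabeling an alphabet to make its components nearly independent is studied for sources in [7]. The worst-case loss of a uniform input is studied in [8]. To our knowledge, none of the three results above was known.

Sec. II collects the tools and Sec. III defines the rates. Secs. IV, V and VI prove the three results in order.

## II. Preliminaries

All alphabets are finite, logarithms are to base 2, and $h_2$ is the binary entropy function. The DMC is $W$, and $W_x=W(\cdot|x)$. An input distribution $P$ has output distribution $PW$ and mutual information $I(P)$. Inequalities between distributions are pointwise, and $P\ll P'$ means $\operatorname{supp}P\subseteq\operatorname{supp}P'$.

### A. Optimal Input Distributions

For $\rho>0$ let

$$\beta_P(y)=\sum_xP(x)W(y|x)^{\frac1{1+\rho}},\qquad I_\rho(P)=-\frac1\rho\log\sum_y\beta_P(y)^{1+\rho},$$

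so that $\rho I_\rho(P)$ is Gallager's function $E_0(\rho,P)$. Put $I_0=I$ and $C_\rho=\max_PI_\rho(P)$. The random coding exponent is $E_r(R)=\max_{0\le\rho\le1}\rho(C_\rho-R)$.

The first lemma lists standard consequences of the optimality conditions. Part (c) is used for shaping in [10], for example.

**Lemma 1.** *Let $\rho\ge0$ and let $P^*$ maximize $I_\rho$.*

- *(a) $P^*(x)\le2^{-C_\rho}$ for all $x$.*
- *(b) If $P\le P^*/Z$ with $Z>0$, then $I_\rho(P)\ge C_\rho+\log Z$.*
- *(c) If $\rho=0$ and $P\ll P^*$, then $C-I(P)=D(PW\|Q^*)$, where $Q^*=P^*W$.*

*Proof.* For $\rho=0$ we have $D(W_x\|Q^*)=C$ on the support of $P^*$ [9, Th. 4.5.1]. Averaging over $P$ gives (c). Then (a) follows from $Q^*\ge P^*(x)W_x$, and (b) follows from $PW\le Q^*/Z$.

For $\rho>0$ we have $\sum_yW(y|x)^{1/(1+\rho)}\beta_{P^*}(y)^\rho=2^{-\rho C_\rho}$ on the support of $P^*$ [9, Th. 5.6.5]. Inserting $\beta_{P^*}(y)\ge P^*(x)W(y|x)^{1/(1+\rho)}$ gives (a). Part (b) follows from

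$$\sum_y\beta_P(y)^{1+\rho}\le Z^{-\rho}\sum_y\beta_P(y)\beta_{P^*}(y)^\rho=Z^{-\rho}2^{-\rho C_\rho}.\qquad\blacksquare$$

### B. Reducing the Support

The next lemma starts from the soft covering argument of [11], [12]. Stratified sampling is added to control the largest mass.

**Lemma 2.** *Suppose every positive mass of $P$ is at least $2^{-\ell}$, where $\ell>0$. For every positive integer $J$ there is a distribution $\hat P\ll P$ with at most $J$ mass points such that $\hat P\le P+2/J$ and*

$$D(\hat PW\|PW)\le\log\Big(1+\frac1J\Big)+\frac{C+1}{\ell}\log\Big(1+\frac{2^\ell}J\Big).\tag{1}$$

*Proof.* Cut $[0,1)$ into intervals of lengths $P(x)$. Independently for $j=1,\dots,J$, draw a uniform point from the stratum $[\frac{j-1}J,\frac jJ)$, and let $X_j$ be the symbol whose interval contains it. Let $\hat P$ be the empirical distribution of $X_1,\dots,X_J$. The interval of $x$ meets at most $JP(x)+2$ strata, so $\hat P\le P+2/J$.

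Write $Q=PW$ and $\hat Q=\hat PW$. Let $\imath=\log\frac{W(Y|X)}{Q(Y)}$, where $X\sim P$ and $Y$ is the resulting output. Put $f(u)=\log(1+2^u/J)$. Then

$$\begin{aligned}
\mathbb E\,D(\hat Q\|Q)&=\frac1J\sum_j\mathbb E\sum_yW(y|X_j)\log\frac{\hat Q(y)}{Q(y)}\\
&\overset{(a)}\le\mathbb Ef(\imath)\overset{(b)}\le f(0)+\frac{\mathbb E[\imath^+]}\ell f(\ell)\overset{(c)}\le f(0)+\frac{C+1}\ell f(\ell),
\end{aligned}$$

where

- (a) is Jensen's inequality. The laws of the $X_j$ average to $P$, so $\mathbb E[\hat Q(y)\mid X_j]\le Q(y)+W(y|X_j)/J$.
- (b) holds because $\imath\le-\log P(X)\le\ell$ and $f$ is positive, increasing and convex.
- (c) uses $\imath^+\le\imath+\log(1+2^{-\imath})$ and $\mathbb E\,2^{-\imath}\le1$.

Some realization of $\hat P$ therefore satisfies (1). $\blacksquare$

### C. Sums of Erasure Channels

Our two main examples have the following form. The inputs are divided into classes $\mathcal X_j$. The receiver always learns the class $T$ of the input. With probability $\epsilon_T$ it also learns the input itself, and otherwise it learns nothing more. Then

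$$I(X;Y)=H(T)+\sum_j\Pr[T=j]\,\epsilon_j\,H(X|T=j),\qquad 2^C=\sum_j|\mathcal X_j|^{\epsilon_j}.\tag{2}$$

The second formula follows from the first and the Gibbs variational formula

$$\max_{P_T}\big\{H(T)+\mathbb E\,\phi(T)\big\}=\log\sum_j2^{\phi(j)}.\tag{3}$$

## III. PAS with a Free Set Partition

**Definition 1 (Partition).** Let $|\mathcal X|=MN$. An *$(M,N)$-partition* is a bijection between $\mathcal X$ and $\mathcal A\times\mathcal S$, where $|\mathcal A|=M$ and $|\mathcal S|=N$. Inputs with a common $a$ form a *row*, and inputs with a common $s$ form a *column*. A *product input* is a distribution $P_AP_S$ under such a bijection.

A systematic encoder sends $a^n$ as $(a^n,h_n(a^n))$, where $h_n:\mathcal A^n\to\mathcal S^n$. We use the following coding theorem [2, Th. 2 and its proof]. For a memoryless source $P_A$ and any $P_S$, some systematic encoder has error probability at most $2^{-nE_S}$ under maximum a posteriori (MAP) decoding, where

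$$E_S=\max_{0\le\rho\le1}\ -\log\sum_y\Big\{\sum_{a,s}P_S(s)\big[P_A(a)W(y|a,s)\big]^{\frac1{1+\rho}}\Big\}^{1+\rho}.\tag{4}$$

The rate is $H(A)$, and $E_S>0$ if $H(A)<I(X;Y)$. For binary labels and uniform $P_S$, the map $h_n$ can be taken affine [2, Cor. 2]. The same exponent holds asymptotically for a constant composition matcher of type $P_A$ [2, Th. 4].

We keep apart the mutual information of a product input and the rate that this encoder transmits.

**Definition 2 (Information Rate).** $R^*(W;M,N)$ is the maximum of $I(X;Y)$ over all $(M,N)$-partitions and product inputs. Its worst-case gap is

$$\Delta(M,N)=\sup_W\,\big[C-R^*(W;M,N)\big],$$

where the supremum is over all DMCs with $MN$ inputs.

**Definition 3 (Transmitted Rates).** Let $|\mathcal X|=2^m$. $R_{\rm sys}(W)$ is the supremum of $H(A)$ over all $p\in\{0,\dots,m\}$, all $(2^{m-p},2^p)$-partitions, and all product inputs with $H(A)<I(X;Y)$. $R_{\rm uni}(W)$ is the same supremum with $P_S$ uniform on $\mathcal S$. An empty supremum is zero.

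For one parity bit and a fixed partition, the optimization defining $R_{\rm uni}$ is the basic sign-coding rate of [3, Th. 1].

**Remark 1.** A fixed partition admits no bounded gap. Let $M=N\ge2$, and let the output be $a$ if $a=s$ and an erasure otherwise. Then $C=\log(N+1)$. For a product input, the Cauchy–Schwarz inequality gives $\sum_y\sqrt{P_Y(y)}\le2$. Hence $I(X;Y)=H(Y)\le2\log\sum_y\sqrt{P_Y(y)}\le2$.

Good partitions come from sorting and rounding down.

**Lemma 3.** *Let $|\mathcal X|=MN$ and $1\le k\le N$. Let $P$ have at most $kM$ mass points, with masses $w_1\ge w_2\ge\cdots$, and suppose $w_1+\dots+w_{k-1}<1$. Then there are an $(M,N)$-partition and a product input $\tilde P$, with $P_S$ uniform on $k$ symbols, such that*

$$\tilde P\le P/Z\quad\text{for some } Z\ge1-(w_1+\dots+w_{k-1}).\tag{5}$$

*Moreover, for every output distribution $Q$,*

$$D(\tilde PW\|Q)\le\frac{D(PW\|Q)+h_2(Z)}Z.\tag{6}$$

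*Proof.* For $j=1,\dots,M$, put the symbols of ranks $k(j-1)+1,\dots,kj$ in the first $k$ positions of row $j$, and give each of them weight $w_{kj}$. Fill the other positions arbitrarily, with weight zero. These weights are dominated by $P$. Since $kw_{kj}\ge w_{kj}+\dots+w_{kj+k-1}$, their sum $Z$ is at least $\sum_{i\ge k}w_i$. Normalizing gives $\tilde P$ and (5).

Now write $P=Z\tilde P+(1-Z)P'$, and let the binary variable $B$ select the component of this mixture. Then

$$Z\,D(\tilde PW\|Q)+(1-Z)D(P'W\|Q)=D(PW\|Q)+I(B;Y).$$

Since $I(B;Y)\le h_2(Z)$, this gives (6). $\blacksquare$

## IV. Sorted Partitions: Information Rate and Error Exponent

**Theorem 1.** *Let $W$ be a DMC with $MN$ inputs, and let $\rho\ge0$.*

*(a) Some $(M,N)$-partition and some product input $P$ with $P_S$ uniform on $\mathcal S$ satisfy*

$$2^{I_\rho(P)}\ge2^{C_\rho}-(N-1).\tag{7}$$

*(b) Some $(M,N)$-partition and some product input $P$ satisfy $I_\rho(P)>C_\rho-1$.*

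*(c) For $\rho=0$ and each $N\ge2$, no constant smaller than $N-1$ makes (7) true for all $M$ and $W$.*

*Proof.*

**Construction:** Let $w_1\ge w_2\ge\cdots$ be the masses of a maximizer $P^*$ of $I_\rho$.

For (a) we may assume that the right side of (7) is positive. Apply Lemma 3 to $P^*$ with $k=N$. Lemma 1(a) gives $Z\ge1-(N-1)2^{-C_\rho}$, and Lemma 1(b) gives (7).

For (b), put $\pi=w_1+\dots+w_N$ and compare two product inputs.

- Place the $N$ most likely symbols in one row and condition $P^*$ on that row. This input is at most $P^*/\pi$.
- If $\pi<1$, then $w_N>0$. Lemma 3 with $k=N$ gives an input that is at most $P^*/Z$, with $Z\ge1-\pi+w_N>1-\pi$.

By Lemma 1(b), the first input proves (b) if $\pi>\frac12$, and the second proves it otherwise.

**Converse:** Let $M\ge2$ and $K=MN-1$. Take $K$ noiseless inputs, and one further input whose output is uniform over the same $K$ output symbols. The capacity is $\log K$.

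Fix a partition, and call the row containing the noisy input the bad row. Put $\eta=K^{-1/N}$ and $\Gamma=K-(N-1)(1-\eta)$. Let $Q$ give mass $\eta/\Gamma$ to the outputs of the $N-1$ noiseless inputs in the bad row, and mass $1/\Gamma$ to every other output.

Outside the bad row, $D(W_x\|Q)=\log\Gamma$. On the bad row, the average of $D(W_x\|Q)$ is at most

$$\frac{N-1}N\log\frac\Gamma\eta+\frac1N\log\frac\Gamma{\eta K}=\log\Gamma .$$

For uniform $P_S$ it follows that $I(P)\le\sum_xP(x)D(W_x\|Q)\le\log\Gamma$. Since $2^C-\Gamma\to N-1$ as $M\to\infty$, part (c) follows. $\blacksquare$

The usual form of PAS has $N=2$. In that case (7) says that the inputs of any DMC with an even number of inputs can be paired so that a uniform sign gives $I(X;Y)\ge\log(2^C-1)$.

Exchanging the roles of the two factors gives a statement about the codes of [2].

**Corollary 1.** *Let $|\mathcal X|=2^m$. For every integer $r\in\{0,\dots,m\}$ there are a $(2^r,2^{m-r})$-partition and a distribution $P_S$ such that the uniform source of rate $r$ has*

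$$E_S\ge E_r(r+1).$$

*Moreover, $R_{\rm sys}(W)\ge C-2$.*

*Proof.* For uniform $P_A$, (4) becomes $E_S=\max_\rho\rho\,(I_\rho(P_AP_S)-r)$. Whenever $C_\rho\ge r+1$, Theorem 1(a) with the factors exchanged gives a product input with uniform $P_A$ and

$$2^{I_\rho(P_AP_S)}\ge2^{C_\rho}-2^r+1>2^{C_\rho-1}.$$

If $E_r(r+1)>0$, apply this at the $\rho$ that attains $E_r(r+1)$. Otherwise the first claim is trivial. For the second claim we may assume $C>2$. Taking $\rho=0$ and $r=\lfloor C\rfloor-1$ gives $I(X;Y)>C-1\ge r=H(A)>C-2$. $\blacksquare$

**Remark 2.** Above the critical rate, $E_r$ is the reliability function [9, Sec. 5.8]. In that range, no code of rate $r+1$ has a larger exponent than the optimized exponent (4) at the integer rate $r$.

## V. Product Inputs: Exact Worst-Case Gap

**Theorem 2.** *Let $m=\log(MN)$ and $p=\log\min(M,N)$. As $MN\to\infty$, uniformly over the choice of $M$ and $N$,*

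$$\Delta(M,N)=\log\Big(2-2^{-p^2/(4m)}\Big)+o(1).$$

*In particular $\Delta(N,N)\to1$, so the constant in Theorem 1(b) is best possible for $\rho=0$.*

*Proof.* By symmetry, assume $N\le M$. By passing to subsequences, it suffices to consider sequences with $m\to\infty$ and $p^2/(4m)\to t\in[0,\infty]$, and to show that $\Delta(M,N)\to\log(2-2^{-t})$.

**Input Construction:** We first bound the gap from above. Theorem 1(b) covers $t=\infty$. So let $t<\infty$, which means $p=O(\sqrt m)$. Fix $W$ and a capacity-achieving $P^*$, and put $z=2^{R^*(W;M,N)-C}$. We must show

$$z\ge\frac1{2-2^{-t}}-o(1).\tag{8}$$

All $o(1)$ terms below are uniform in $W$.

If $C\ge p+\log m$, then (7) gives $z\ge1-1/m$. So assume $C<p+\log m$.

Let $\mathcal H$ consist of the $N$ most likely symbols, and let $\pi$ be its mass. Let $\mathcal U$ consist of the other symbols with $P^*(x)\ge2^{-m}/m$. Its mass $\omega$ is at least $1-\pi-1/m$. The two inputs in the proof of Theorem 1(b) give

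$$z\ge\max(\pi,1-\pi).\tag{9}$$

This proves (8) if $\omega=0$, so assume $\omega>0$.

We now build a third input, which keeps $\mathcal H$ and thins $\mathcal U$. Let $P_{\mathcal H}$ and $P_{\mathcal U}$ be $P^*$ conditioned on these two sets, and put

$$k=\lceil2^C/m\rceil\le N,\qquad J=k\lfloor M/2\rfloor .$$

For large $m$ we have $J\ge kM/3\ge N$. Apply Lemma 2 to $P_{\mathcal U}$ with $\ell=m+\log m$, and call the result $\hat P$. We have $2^\ell/J\le3m^22^{p-C}$ and $m^22^{p-C}\ge1$. Therefore

$$\begin{aligned}
D(\hat PW\|P_{\mathcal U}W)&\le\log\Big(1+\frac3M\Big)+\frac{(C+1)(p-C+2\log m+2)}m\\
&\le\log\Big(1+\frac3M\Big)+\frac{(p+2\log m+3)^2}{4m}=:\theta .
\end{aligned}\tag{10}$$

Note that $\theta\to t$. Define

$$V=\pi+\omega2^{-\theta},\qquad P=\frac{\pi P_{\mathcal H}+\omega2^{-\theta}\hat P}V .$$

The normalizer satisfies $V\ge(1-1/m)2^{-\theta}$, so it is bounded away from zero.

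**Analysis:** We have $Q^*\ge\pi P_{\mathcal H}W+\omega P_{\mathcal U}W$. The log-sum inequality and (10) give

$$D(PW\|Q^*)\le\frac\pi V\log\frac1V+\frac{\omega2^{-\theta}}V\Big(\log\frac{2^{-\theta}}V+D(\hat PW\|P_{\mathcal U}W)\Big)\le\log\frac1V .$$

The distribution $P$ has at most $N+J\le kM$ mass points. By Lemmas 1(a) and 2, each has mass at most $(2^{-C}+2/J)/V$. Its $k-1$ largest masses therefore sum to at most $(1/m+6/M)/V=o(1)$.

Lemma 3 now yields a product input $\tilde P\ll P^*$ with $Z=1-o(1)$. By (6) and Lemma 1(c), $C-I(\tilde P)\le-\log V+o(1)$. Hence

$$z\ge V-o(1)\ge1-(1-\pi)(1-2^{-t})-o(1)\ge1-z(1-2^{-t})-o(1),$$

where the last step uses (9). This proves (8).

**Channel Construction:** We now bound the gap from below. There is nothing to prove for $t=0$. So let $t\in(0,\infty]$, which implies $p\to\infty$. Put

$$K=\lceil\sqrt N\rceil,\qquad c=\log K,\qquad b=-\log(1-2^{-t}),\qquad\epsilon=\frac{c+b}m .$$

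Then $c=p/2+o(1)$, $b\ge0$, and $\epsilon\le1$ for large $m$.

Take a sum of erasure channels with two classes. The class $\mathcal X_1$ has $K$ inputs and $\epsilon_1=1$. The class $\mathcal X_2$ has the remaining inputs and $\epsilon_2=\epsilon$. By (2),

$$C=\log\big(K+(MN-K)^\epsilon\big)=c+b+\log(2-2^{-t})+o(1).\tag{11}$$

It remains to show that every product input has $I(X;Y)\le c+b+o(1)$.

**Converse:** Fix a partition and a product input, and let $\lambda=\Pr[T=1]$. If $\lambda=1$, then $I(X;Y)\le c$. Otherwise put $d=m-H(X|T=2)\ge0$. By (2),

$$I(X;Y)\le c+h_2(\lambda)+(1-\lambda)(b-\epsilon d).\tag{12}$$

We show that placing mass on $\mathcal X_1$ forces $d$ to be large. At most $K$ rows and at most $K$ columns meet $\mathcal X_1$. Let $\alpha$ be the probability of those rows and $\sigma$ the probability of those columns. Independence gives $\lambda\le\alpha\sigma$. Put $u=\log M-c$ and $v=\log N-c$, so that $u\ge v\ge0$. Then

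$$\begin{aligned}
d&\overset{(a)}\ge\big[\log M-H(A|T=2)\big]+\big[\log N-H(S|T=2)\big]\\
&\overset{(b)}\ge\frac{\alpha-\lambda}{1-\lambda}\,u+\frac{\sigma-\lambda}{1-\lambda}\,v-2\\
&\overset{(c)}\ge\min(\lambda u,v)-2,
\end{aligned}\tag{13}$$

where

- (a) is subadditivity of entropy.
- (b) holds because, given $T=2$, the variable $A$ lies in a set of at most $K$ values with probability $(\alpha-\lambda)/(1-\lambda)$. The same argument applies to $S$.
- (c) uses $\alpha-\lambda\ge\alpha(1-\sigma)\ge\lambda(1-\sigma)$ and $(1-\sigma)+(\sigma-\lambda)=1-\lambda$.

Fix $\delta\in(0,\frac12)$. If $\lambda\le\delta$, then (12) gives $I(X;Y)\le c+b+h_2(\delta)$.

If $\lambda>\delta$, then (13) gives $\epsilon d\ge\epsilon(\min(\delta u,v)-2)$, and the right side tends to $t$. Indeed, $\epsilon v\sim p^2/(4m)$ and $v\to\infty$. For finite $t$ we have $u/v\to\infty$, and for $t=\infty$ it is enough that the minimum is at least $\delta v$. Applying (3) to (12) now gives

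$$I(X;Y)\le c+\log(1+2^{b-t})+o(1)=c+b+o(1).$$

Since $\delta$ is arbitrary, $R^*(W;M,N)\le c+b+o(1)$. Together with (11), this completes the proof. $\blacksquare$

On the extremal channel, the missing bit can be recovered with a systematic encoder.

**Corollary 2.** *Let $M=N=K^2$ and $K\to\infty$. There are DMCs with $R^*(W;M,N)\le\log K+o(1)$ on which a systematic encoder for an $(M,N)$-partition reliably transmits a memoryless source of entropy $\log K+1-o(1)$ under MAP decoding.*

*Proof.* Use the channel above, which now has $t=\infty$, $b=0$ and $\epsilon=\frac14$. Place $\mathcal X_1$ inside one row. Spread mass $\frac12$ uniformly over $\mathcal X_1$, and mass $\frac12$ uniformly over the other $K^2-1$ rows. With $\xi=-\log(1-K^{-2})>0$, formula (2) gives

$$H(A)=\log K+1-\xi/2\ <\ \log K+1-\xi/8=I(X;Y).$$

Draw $h_n(a^n)$ from $\prod_iP_{S|A}(\cdot|a_i)$, independently for different $a^n$. The proof of [2, Th. 2] then applies with $P_S(s)$ replaced by $P_{S|A}(s|a)$ throughout. The resulting function of $\rho$ in (4) vanishes at $\rho=0$ and has slope $I(X;Y)-H(A)>0$ there. The exponent is therefore positive. $\blacksquare$

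## VI. Uniform Parity: Achievable Rate and Converse

Corollary 1 does all the shaping on the parity symbols. The affine ensemble of [2] cannot do this, because its parity is uniform. Under that restriction the gap is unbounded, and we determine it up to an additive constant.

**Theorem 3.** *For all sufficiently large $m$,*

$$\tfrac12\log m-9\ \le\ \sup_W\big[C-R_{\rm uni}(W)\big]\ \le\ \tfrac12\log m+13,$$

*where the supremum is over all DMCs with $2^m$ inputs.*

*Proof.*

**Input Construction:** The upper bound is trivial for channels with $C\le\frac12\log m$. So assume $C>\frac12\log m$, which makes $C$ large. Let $P^*$ achieve capacity. We group the inputs by the size of their probabilities, using the thresholds

$$\ell_0=C,\qquad\ell_{j+1}=\ell_j+\frac C2+\frac{\ell_j}C .$$

Solving the recursion gives $\ell_j+C^2/2=(1+1/C)^j(C+C^2/2)$. Let $G$ be the least integer with $\ell_G>m+1$. Using $\ln(1+1/C)\ge1/(2C)$ and $\ln(1+x^2)\le x$, we get

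$$G\le1+2C\ln\Big(1+\frac{4m}{C^2}\Big)\le1+4\sqrt m .\tag{14}$$

The symbols with $P^*(x)\ge2^{-m-1}$ carry at least half of the mass. By Lemma 1(a), they satisfy $C\le-\log P^*(x)\le m+1$. Hence for some $j<G$ the set

$$\mathcal V=\{x:\ell_j\le-\log P^*(x)<\ell_{j+1}\}$$

has mass $2^{-g}$ with $g\le\log(2G)$. Since $m<2^{2C}$, the first inequality in (14) also gives $G=O(C^2)$. For large $m$ we therefore have both

$$g\le\tfrac12\log m+4\qquad\text{and}\qquad g+13<C/2 .\tag{15}$$

Let $P_{\mathcal V}$ be $P^*$ conditioned on $\mathcal V$. Put $\kappa=\ell_j-g$ and $\ell=\ell_{j+1}-g$. The positive masses of $P_{\mathcal V}$ lie between $2^{-\ell}$ and $2^{-\kappa}$, which forces $\kappa\le m$. By (15), $\kappa>3$ and $\ell\ge\ell_j\ge C$.

Apply Lemma 2 to $P_{\mathcal V}$ with $J=\lceil2^{\kappa+C/2}\rceil$. The resulting $\hat P$ has masses at most $3\cdot2^{-\kappa}$. Then apply Lemma 3 to $\hat P$ with $k=N=2^p$, where $p=\lfloor\kappa\rfloor-3$. This gives a product input $\tilde P$ with uniform parity and $Z\ge5/8$.

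**Analysis:** We have $\log(1+2^\ell/J)\le1+\ell_j/C\le2\ell_j/C$. So (1) gives

$$D(\hat PW\|P_{\mathcal V}W)\le1+\frac{2(C+1)}C\le4 .$$

By (6), $D(\tilde PW\|P_{\mathcal V}W)\le8$. Since $Q^*\ge2^{-g}P_{\mathcal V}W$, Lemma 1(c) gives

$$I(\tilde P)\ge C-g-8 .$$

The support of $\tilde P$ consists of full rows and has at most $J$ points. Together with (15), this gives

$$H(A)\le\log J-p\le C/2+5<I(\tilde P).$$

It remains to raise $H(A)$. Splitting every row into two halves leaves $\tilde P$ unchanged and keeps the parity uniform. It lowers $p$ by one and raises $H(A)$ by one. At $p=0$ we would have $H(A)=H(X)\ge I(\tilde P)$. Stop at the last step at which $H(A)<I(\tilde P)$. At that step,

$$H(A)\ge I(\tilde P)-1\ge C-g-9\ge C-\tfrac12\log m-13 .$$

**Channel Construction:** For the lower bound, let $m\ge16$ and $q=\lfloor\sqrt m\rfloor$. Take a sum of erasure channels with $q$ classes. For $j<q$, class $j$ has $2^{jq}$ inputs. Class $q$ has all the remaining inputs, of which there are at least $2^{m-1}$. Put $L_j=\log|\mathcal X_j|$ and $\epsilon_j=q/L_j$. By (2),

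$$C=q+\log q .$$

Consecutive values of $L_j$ differ by at least $q-1$. The number $\epsilon=q/m$ satisfies

$$\epsilon\le\epsilon_j\ \text{ for all } j,\qquad\epsilon\le\frac1q\le\frac14,\qquad\epsilon(q-1)\ge\frac{q-1}{q+2}\ge\frac12 .$$

**Converse:** Fix any $p$, any $(2^{m-p},2^p)$-partition and any $P_A$, with $P_S$ uniform. Then

$$\begin{aligned}
I(X;Y)&\overset{(a)}\le H(T)+q-\epsilon\,\mathbb E[L_T]+\epsilon H(X|T)\\
&\overset{(b)}\le q+\epsilon H(A)+H(T)-\epsilon\,\mathbb E|L_T-p|+2\epsilon\,\mathbb E[(p-L_T)^+]\\
&\overset{(c)}\le q+\epsilon H(A)+\log\sum_j2^{-\epsilon|L_j-p|}+6\epsilon\\
&\overset{(d)}\le q+\tfrac92+\epsilon H(A),
\end{aligned}\tag{16}$$

where

- (a) follows from (2). With $H_j=H(X|T=j)\le L_j$, we have $\epsilon_jH_j=q-\epsilon_j(L_j-H_j)\le q-\epsilon(L_j-H_j)$.
- (b) uses $H(X|T)\le H(X)=H(A)+p$.
- (c) uses (3) and $\mathbb E[(p-L_T)^+]\le3$. To see the latter, note that every input has probability at most $2^{-p}$, so $\Pr[T=j]\le2^{L_j-p}$. The classes $j<q$ have distinct integer values $L_j$ and contribute at most $\sum_{i\ge1}i2^{-i}=2$. Class $q$ contributes at most $1$.
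- (d) bounds the sum by two geometric series, one on each side of $p$. Their total is at most $2/(1-2^{-1/2})<8$.

If $H(A)\le I(X;Y)$, then (16) gives $(1-\epsilon)I(X;Y)\le q+\frac92$. Since $(1-\epsilon)(q+8)\ge q+5$, we conclude that

$$H(A)\le I(X;Y)\le q+8\le C-\tfrac12\log m+9 .\qquad\blacksquare$$

Inequality (16) is linear in $I(X;Y)$ and $H(A)$, and its coefficients depend on neither $p$ nor the partition. It therefore gives a converse for codes as well.

**Corollary 3.** *Let $m\ge16$ and take the channel just constructed. Consider schemes of blocklength $n$ with at most $2^{nm}$ messages, message entropy $nR_n$, and common randomness independent of the message. Position $i$ may use its own fixed $(2^{m-p_i},2^{p_i})$-partition. Suppose that, averaged over the message and the common randomness,*

- *(i) each $S_i$ is uniform and independent of $A_i$, and*
- *(ii) $\sum_iH(A_i)\le nR_n+o(n)$.*

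*If the error probability tends to zero under any decoder, then $\limsup_nR_n\le C-\frac12\log m+9$.*

*Proof.* Fano's inequality and memorylessness give $nR_n\le\sum_iI(X_i;Y_i)+o(n)$. By (i), inequality (16) applies at every position. With (ii) we get $R_n\le q+\frac92+\epsilon R_n+o(1)$, and hence $\limsup_nR_n\le q+8$. $\blacksquare$

**Remark 3.** Condition (i) holds for every parity map, linear or not, that is followed by an independent uniform offset. Condition (ii) holds for a memoryless source and for a matcher whose output is uniform on a type class. Within these conditions, the gap cannot be closed by time sharing between partitions, by a better decoder, or by sending extra data on the parity positions as in [1], [3].

## VII. Future Work

Theorem 1(a),(b) and Corollary 1 hold at every alphabet size. Theorems 2 and 3 are asymptotic, and the lower bound in Theorem 3 is positive only for extremely large alphabets. They limit what a general theorem on PAS can promise, and they do not predict a large loss for constellations in current use. The exact values of $\Delta(M,N)$ for small $M$ and $N$ remain open, as do the corresponding questions under a cost constraint. Corollary 3 also leaves open whether a fixed affine map without a random offset can avoid the $\frac12\log m$ gap.
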